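\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Opq}{\mathbb{O}(p,q)}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Ipq}{\mb I_{p,q}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Up}{\mathbf{\Upsilon}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tb}{\bar t}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Spectral embedding under severe degree heterogeneity:\\ the random walk Laplacian from leaves to hubs}
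\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the random walk Laplacian embeds each node of a generalised random dot product graph whose expected degrees are not comparable. Writing $t_i$ for the expected degree of node $i$ and $\tb$ for the average, the normalised error is at most of order $\sqrt{\log n/t_i}+1/\tb$, simultaneously over the largest component, and is asymptotically Gaussian and centred whenever $1\ll t_i\ll\tb^2$. The upper limit is sharp: hubs of larger degree are dominated by a bias, which we compute and which in general no linear re-alignment removes. A leave-one-out correction eliminates the term $1/\tb$ and restores the central limit theorem at every node of diverging degree. Neither regularisation nor a minimum degree is required, only a bound on the number of low-degree nodes. Under a degree-corrected stochastic block model whose weights have a polynomial lower tail, this bound gives the exact sparsity threshold for consistency, which is a power of $n$.
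\end{abstract}

\section{Introduction}
Spectral embedding assigns to each node of a network a short vector, read from the leading eigenvectors of a matrix associated with the graph \citep{vonluxburg}. In many networks the degrees range over several orders of magnitude. It then matters both that the position of a node should not reflect its degree, and that we should know how the accuracy of that position does.

Modell and Rubin-Delanchy \citep{modell} showed that the random walk Laplacian meets the first requirement. Under a generalised random dot product graph \citep{grdpg} with latent positions $X_i$ and expected degrees $t_i$, it estimates the degree-corrected positions $X_i/t_i$. Building on \citep{tang}, they proved uniform consistency and a central limit theorem with variance inversely proportional to degree, and so proposed weighting nodes by degree when clustering. Their proofs take all expected degrees to be of the same order as their average $\tb$, with $\tb\gg\log^{4c}n$ for a constant $c\geq1$. This excludes hubs and low-degree nodes, the two kinds of node on which such weights have most effect.

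Other work goes some way towards including them. For comparable degrees, entrywise theory reaches $\tb\asymp\log n$, both for the adjacency matrix \citep{abbe,xie} and for the Laplacians of a two-community block model \citep{deng}. Central limit theorems for families of Laplacians are given in \citep{fan,park}. The framework of Fan et al.\ \citep{fan} accommodates small degrees through regularisation, but asks that $\tb\gg\log^6n$ and $\max_it_i=O(\tb)$. The closest result to ours is that of Ke and Wang \citep{ke}. Under severe heterogeneity, they bound the error of the eigenvector ratios of a regularised Laplacian by a multiple of $\{\log n/\min(t_i,\tb)\}^{1/2}$, at nodes with $t_i\gtrsim\log n$. That bound stops improving at the average degree, and does not give a limiting distribution.

We treat the unregularised embedding of \citep{modell}, with fixed dimension and population eigenvalues bounded away from zero, as there, but with degrees of any relative sizes. On the scale where the degree-corrected positions have order one, we bound the error at node $i$ by a multiple of
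\[
\sqrt{\log n/t_i}+1/\tb .
\]
Accuracy therefore keeps improving long after the average degree is passed. The central limit theorem holds for $1\ll t_i\ll\tb^2$, and can fail as soon as $t_i$ is of order $\tb^2$. The cause is that a node displaces its own neighbours and is then placed using their average. We compute the resulting bias. We also show that embedding the graph without the node, and then putting it back, gives the rate $\sqrt{\log n/t_i}$ and a centred Gaussian limit however large $t_i$ is.

At the other end of the degree sequence, we allow polynomially many leaves and isolated nodes, but some restriction is needed. If the weights of a degree-corrected stochastic block model satisfy $\P(w\leq x)\asymp x^a$, we prove that the embedding is consistent if and only if
\[
\tb\gg n^{1/\{k(a+1)-1\}},
\]
where $k\geq2$ is determined by the weakest population eigenvalue, assumed not to take one of countably many critical values.

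Several ingredients have precedents. Leave-one-out analysis of eigenvectors is developed in \citep{abbe} and adapted to Laplacians in \citep{deng,ke}. Our version bounds the influence of a node on its neighbours by the two-step return probability of the walk, and uses a truncation to avoid any uniform bound on the leave-one-out eigenvectors. Treating low-degree nodes separately follows \citep{hkp}. That dangling trees disrupt spectral clustering was shown in \citep{zhangrohe}, and their role in the spectral gap of Erd\H{o}s--R\'enyi graphs is studied in \citep{ducatez}. Second-order eigenvector bias for matrices with independent entries is studied in \citep{xiezhang,liu}, and our correction is a form of out-of-sample extension \citep{levin}.

Section~\ref{sec:rwl} defines the embedding and its correction, and Section~\ref{sec:models} gives the model. The results are stated in Section~\ref{sec:theory} and applied to block models in Section~\ref{sec:dcsbm}. Section~\ref{sec:conclusion} lists what is left open. The theorems are proved in the appendix.

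\section{The random walk Laplacian}
\label{sec:rwl}
Let $G$ be a simple graph on $\{1,\ldots,n\}$, with adjacency matrix $\mb A=(a_{ij})$ and degrees $d_i$. Our graphs need not be connected, so we work on the component $\cC$ with the most edges. There, with $\mb D=\diag(d_i)$, the random walk Laplacian $\mb L=\mb D^{-1}\mb A$ is similar to the symmetric Laplacian $\mb L_{\rm sym}=\mb D^{-1/2}\mb A\mb D^{-1/2}$. Ties are broken by fixed rules.

\begin{definition}[Random walk spectral embedding]
Let $\hat\La=\diag(\hat\lambda_1,\ldots,\hat\lambda_d)$ hold the $d$ eigenvalues of $\mb L$ of largest modulus, arranged in decreasing order, and let $\hat u_1,\ldots,\hat u_d$ be corresponding eigenvectors with $\hat u_r^\top\mb D\hat u_s=\mathbb I\{r=s\}$. The embedding of $i\in\cC$ is $\hat X_i=(|\hat\lambda_r|^{1/2}\hat u_r(i))_{r\leq d}$. We put $\hat X_i=0$ if $i\notin\cC$ or $|\cC|<d$.
\end{definition}

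This is the vector called $\hat X_i^+$ in \citep{modell}, whose constant first coordinate can be discarded in practice. The eigenvector equation reads
\[
\hat X_i=\hat\La^{-1}\frac1{d_i}\sum_ja_{ij}\hat X_j .
\]
The following variant evaluates the right-hand side at positions obtained without node $i$.

\begin{definition}[Leave-one-out embedding]
For $i\in\cC$, let $\hat X'_j$, $d'_j$ and $\cC'$ be the embedding, degrees and largest component of the graph $G-i$ with $i$ deleted. Let $\mb R\in\R^{d\times d}$ minimise $\sum_{j\in\cC'}d'_j\norm{\hat X_j-\mb R\hat X'_j}^2$, and set
\[
\check X_i=\hat\La^{-1}\frac1{d_i}\sum_{j\in\cC'}a_{ij}\mb R\hat X'_j .
\]
\end{definition}

Each corrected node costs one further partial eigendecomposition. The theory will show that only hubs need correcting.

\section{Random graph models}
\label{sec:models}
We take the latent positions to be deterministic and let them depend on $n$. Random positions are covered by conditioning. Fix $d=p+q\geq2$, let $\Ipq=\diag(\mb I_p,-\mb I_q)$, and let $\Opq=\{\mb Q:\mb Q^\top\Ipq\mb Q=\Ipq\}$.

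\begin{definition}[Generalised random dot product graph]
Let $X_1,\ldots,X_n$ span $\R^d$, with $p_{ij}=X_i^\top\Ipq X_j\in[0,1]$ and $t_i=\sum_jp_{ij}>0$. The graph has no loops, and the $a_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}$.
\end{definition}

Write $\mb P=(p_{ij})$, $\mb T=\diag(t_i)$, $V=\sum_it_i$ and $\tb=V/n$. Diagonalise $\mb T^{-1/2}\mb P\mb T^{-1/2}=\mb U\La\mb U^\top$, where $\mb U$ has $d$ orthonormal columns and $\La$ has non-zero diagonal entries $1=\lambda_1\geq\cdots\geq\lambda_d$. Put $\lambda_*=\min_r|\lambda_r|$. Latent positions are identified only up to $\Opq$, and we choose the representative in which they are the rows of $\mb T^{1/2}\mb U|\La|^{1/2}$, the absolute value being entrywise. The degree-corrected positions have order $V^{-1/2}$, so we rescale:
\[
Y_i=\sqrt V\,X_i/t_i,\qquad \hat Y_i=\sqrt V\,\hat X_i,\qquad \check Y_i=\sqrt V\,\check X_i .
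\]
The model then separates into degrees and affinities,
\[
p_{ij}=\frac{t_it_j}{V}\,\kappa_{ij},\qquad \kappa_{ij}=Y_i^\top\Ipq Y_j .
\]
Below, $\eps\in(0,1)$ is a constant.

\begin{assumption}
\label{as:model}
We have $\tb\to\infty$, $\lambda_2\leq1-\eps$ and $\lambda_*\geq\eps$, and $\kappa_{ij}\leq1/\eps$ and $t_i\leq\sqrt V/\eps$ for all $i,j$.
\end{assumption}

The last inequality already follows from $p_{ii}\leq1$ if the $\kappa_{ii}$ are bounded below, as they are when $q=0$. The only other restriction on degrees involves the sums
\[
N_m=\sum_it_i^me^{-t_i},
\]
which are, up to the factor $m!$, Poisson approximations to the number of nodes of degree $m$.

\begin{assumption}
\label{as:low}
For some fixed integer $k\geq2$,
\[
\lambda_*\geq\cos\frac{\pi}{2k-2}+\eps\qquad\text{and}\qquad N_m=o(V^{1-1/k})\quad\text{for each fixed integer }m\geq1 .
\]
\end{assumption}

For $k=2$ the first part adds nothing to Assumption~\ref{as:model}, and the second holds if, for example, $t_i\geq\log n$ for all but $o(\sqrt V)$ nodes. Stronger signals permit more low-degree nodes.

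\section{Estimation theory}
\label{sec:theory}
We write $\norm\cdot$ for the Euclidean and spectral norms, and use $O_p$ and $o_p$ in their usual sense. Our first result gives every node its own error bound.

\begin{theorem}[Uniform consistency]
\label{thm:uniform}
Under Assumptions~\ref{as:model} and~\ref{as:low}, there are a constant $C$ and random matrices $\mb Q\in\Opq$ such that the following hold with probability tending to one. Every component other than $\cC$ is a tree on at most $k$ nodes, $V^{-1}\sum_{i\in\cC}d_i\norm{\mb Q\hat Y_i-Y_i}^2\leq C/\tb$, and
\begin{equation}
\label{eq:uniform}
\norm{\mb Q\hat Y_i-Y_i}\leq C\left\{\min\left(1,\sqrt{\frac{\log n}{t_i}}\right)+\frac1{\tb}\right\}\qquad\text{for all }i\in\cC .
\end{equation}
If $\min_it_i/\log n\to\infty$, then for any $\alpha>0$ we can choose $C$ so that the probability is at least $1-n^{-\alpha}$ for large $n$.
\end{theorem}

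In distributional statements, a node means a deterministic index that may depend on $n$. Define
\[
\zeta_i=\frac1{\sqrt{t_i}}\,\La^{-1}\sum_{j\neq i}(a_{ij}-p_{ij})(Y_j-\La Y_i),
\]
which has covariance matrix
\[
\mb\Sigma_i=\La^{-1}\Big\{\frac1{t_i}\sum_{j\neq i}p_{ij}(1-p_{ij})(Y_j-\La Y_i)(Y_j-\La Y_i)^\top\Big\}\La^{-1}.
\]
These matrices are bounded, so converge along subsequences. The vector $\zeta_i/\sqrt{t_i}$ is the leading error of the oracle $\La^{-1}d_i^{-1}\sum_ja_{ij}Y_j$, which knows the true positions of all other nodes.

\begin{theorem}[Central limit theorem]
\label{thm:clt}
Under Assumptions~\ref{as:model} and~\ref{as:low}, any node with $t_i\to\infty$ satisfies
\[
\sqrt{t_i}\,(\mb Q\hat Y_i-Y_i)=\zeta_i+o_p(1)+O_p(\sqrt{t_i}/\tb).
\]
In particular, for any fixed number of distinct nodes with $t_i\to\infty$, $t_i=o(\tb^2)$ and $\mb\Sigma_i\to\mb\Sigma_i^\infty$, the left-hand sides converge jointly to independent $\mathcal N(0,\mb\Sigma_i^\infty)$ vectors.
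\end{theorem}

In the setting of \citep{modell}, with sparsity factor $\rho_n$, we have $t_i\asymp n\rho_n$ and $V\asymp n^2\rho_n$. Eq.~\ref{eq:uniform} then bounds the error of $\hat X_i$ by a multiple of $\sqrt{\log n}/(n^{3/2}\rho_n)$, in place of $\log^cn/(n^{3/2}\rho_n)$, and every node lies in the range of Theorem~\ref{thm:clt}. Heavy-tailed degree sequences leave that range. With Pareto weights of index $\beta>2$, the largest $t_i$ has order $\tb n^{1/\beta}$, which exceeds $\tb^2$ when $\tb\ll n^{1/\beta}$. The next theorem covers such nodes.

\begin{theorem}[Hubs]
\label{thm:hubs}
Under Assumptions~\ref{as:model} and~\ref{as:low}, there are random invertible matrices $\mb M=\mb Q+O_p(1/\tb+\sqrt{\log n/V})$, common to all nodes, with the following properties.
\begin{enumerate}
\item[(a)] If $\sum_je^{-t_j}=o(n)$, any node with $t_i\to\infty$ satisfies
\[
\mb M\hat Y_i-Y_i=\frac{\zeta_i}{\sqrt{t_i}}+\frac{b_i}{\tb}+o_p\Big(\frac1{\sqrt{t_i}}+\frac1{\tb}\Big),\qquad b_i=\La^{-1}\frac1n\sum_j\kappa_{ij}(\La^{-1}Y_i-Y_j).
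\]
\item[(b)] With probability tending to one, $\norm{\mb M\check Y_i-Y_i}\leq C\min(1,\sqrt{\log n/t_i})$ for all $i\in\cC$. Any node with $t_i\to\infty$ satisfies $\sqrt{t_i}\,(\mb M\check Y_i-Y_i)=\zeta_i+o_p(1)$, so these vectors have the joint Gaussian limit of Theorem~\ref{thm:clt} without the condition $t_i=o(\tb^2)$.
\end{enumerate}
\end{theorem}

The matrix $\mb M$ need not belong to $\Opq$, which is immaterial to affine-equivariant procedures such as Gaussian mixture modelling. This extra freedom cannot replace the correction, because $b_i$ is in general a quadratic function of $Y_i$.

To see this, take $d=2$, $n=3n'+3$ and $\kappa_{ij}=1+y_iy_j/2$. Nodes $1,2,3$ have $y_i=1,0,-1$ and $t_i=t$. Of the others, $2n'$ have $(y_i,t_i)=(1,s)$ and $n'$ have $(y_i,t_i)=(-1,2s)$, where $s\geq\log n$. Since $\sum_it_iy_i=0$, the row sums of $\mb P$ are indeed the $t_i$. Suppose that $\eps\tb^2\leq t\leq\sqrt{V/2}$, as happens for $s=\log n$ and $t=\sqrt n$.

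\begin{corollary}
\label{cor:sharp}
In this model, there are no random $2\times2$ matrices $\mb R$ for which $\sqrt t\,(\mb R\hat Y_i-Y_i)$, $i=1,2,3$, converge jointly to a centred Gaussian law. If $t/\tb^2\to\infty$, there is $c>0$ such that $\inf_{\mb R}\max_{i\leq3}\norm{\mb R\hat Y_i-Y_i}\geq c/\tb$ with probability tending to one.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:hubs}(a) applies with $k=2$, $Y_i=(1,y_i/\sqrt2)^\top$ and $\lambda_2\to1/2$. We have $Y_1-2Y_2+Y_3=0$ and $n^{-1}\sum_j\kappa_{ij}\to1+y_i/6$, while $\sum_j\kappa_{ij}Y_j$ is linear in $Y_i$. Hence $b_1-2b_2+b_3\to b=(0,2\sqrt2/3)^\top$. Put $e_i=\mb R\hat Y_i-Y_i$. As $Y_1,Y_3$ form a basis, $\norm{\mb R\mb M^{-1}-\mb I}\leq C\max_i\norm{e_i}+o_p(1)$, uniformly in $\mb R$. Both claims now follow from
\[
e_1-2e_2+e_3=\mb R\mb M^{-1}\Big\{\frac{\zeta_1-2\zeta_2+\zeta_3+o_p(1)}{\sqrt t}+\frac{b+o_p(1)}{\tb}\Big\},
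\]
the first on passing to a subsequence along which $\sqrt t/\tb$ has a limit in $(0,\infty]$.
\end{proof}

Thus neither the term $1/\tb$ in Theorem~\ref{thm:uniform} nor the range in Theorem~\ref{thm:clt} can be improved. Our last theorem shows that the exponent and the cosine in Assumption~\ref{as:low} are also sharp.

\begin{theorem}[Inconsistency]
\label{thm:fail}
Let Assumption~\ref{as:model} hold with $\kappa_{ij}\geq\eps$ for all $i,j$. Suppose that, for some fixed $k\geq2$,
\[
\lambda_*\leq\cos\frac\pi{2k}-\eps\qquad\text{and}\qquad\min(N_1,N_2)\geq\eps V^{1-1/k}.
\]
There is $c>0$ such that, for large $n$ and with probability at least $c$, every $\mb Q\in\Opq$ satisfies
\[
\sum_{i\in\cC}d_i\,\mathbb I\{\norm{\mb Q\hat Y_i-Y_i}\geq c\}\geq cV .
\]
The probability tends to one if $\min(N_1,N_2)/V^{1-1/k}\to\infty$.
\end{theorem}

The failure is caused by a path of $k$ low-degree nodes, but it affects nodes carrying a fixed share of all edges.

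\section{Consequences for the degree-corrected stochastic block model}
\label{sec:dcsbm}
The degree-corrected stochastic block model \citep{karrer} has $p_{ij}=\rho_nw_iw_j\mb B_{z_iz_j}$, for communities $z_i\in\{1,\ldots,K\}$ and weights $w_i$. We take $\mb B$ to be fixed and symmetric, of rank $d$, with entries in $(0,1]$.

\subsection{The weighting of hubs}
In this model $Y_i$ and $b_i$ depend only on $z_i$, and so does $\mb\Sigma_i$, up to $o(1)$, when $\max p_{ij}\to0$. The weighted mixture model of \citep{modell} gives each community one centre, and each node a covariance inversely proportional to its degree. Theorem~\ref{thm:clt} justifies this description for $1\ll t_i\ll\tb^2$. Theorem~\ref{thm:hubs}(a) shows that the leading bias shifts a community without splitting it. For the leave-one-out embedding, Theorem~\ref{thm:hubs}(b) justifies the description at all diverging degrees, with the true positions as centres.

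\subsection{Weights near zero}
Now let the pairs $(z_i,w_i)$ be independent copies of $(z,w)$, where every community has positive probability, $w\in(0,1]$, and $\P(w\leq x)\asymp x^a$ on $(0,1]$ for some $a>0$. Let $\lambda_\infty$ be the least modulus of a non-zero eigenvalue of the $K\times K$ transition matrix whose $r$th row is proportional to $(\mb B_{rs}\E(w\,\mathbb I\{z=s\}))_{s\leq K}$.

\begin{corollary}
\label{cor:threshold}
Suppose that $n\rho_n\to\infty$ and $\cos\frac\pi{2k-2}<\lambda_\infty<\cos\frac\pi{2k}$. There exist random $\mb Q\in\Opq$ with $V^{-1}\sum_{i\in\cC}d_i\norm{\mb Q\hat Y_i-Y_i}^2\to0$ in probability if and only if
\begin{equation}
\label{eq:threshold}
n\rho_n\big/n^{1/\{k(a+1)-1\}}\to\infty .
\end{equation}
In that case the conclusions of Theorems~\ref{thm:uniform}--\ref{thm:hubs} hold.
\end{corollary}

\begin{proof}
By the law of large numbers and the Perron--Frobenius theorem, almost surely $t_i\asymp n\rho_nw_i$, $V\asymp n^2\rho_n$, $\lambda_*\to\lambda_\infty$, and Assumption~\ref{as:model} holds with $\kappa_{ij}\geq\eps$ for large $n$. Eq.~\ref{eq:threshold} is equivalent to $n(n\rho_n)^{-a}=o\{(n^2\rho_n)^{1-1/k}\}$.

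Each $N_m$ is at most a multiple of the single sum $\sum_ie^{-cn\rho_nw_i}$, whose mean is $O\{n(n\rho_n)^{-a}\}$. Under Eq.~\ref{eq:threshold}, every subsequence therefore has a further subsequence along which Assumption~\ref{as:low} holds almost surely, and we apply the theorems conditionally.

Conversely, for large $C$ the number of nodes with $1\leq n\rho_nw_i\leq C$ is binomial with mean of order $n(n\rho_n)^{-a}$, and each contributes at least a constant to $N_1$ and $N_2$. If Eq.~\ref{eq:threshold} fails, Theorem~\ref{thm:fail} applies along a subsequence.
\end{proof}

For example, if $\lambda_\infty<1/\sqrt2$ and the weights are uniform on $(0,1]$, the average degree must grow faster than $n^{1/3}$. If they are uniform on $[0.1,1]$, as in the simulations of \citep{modell}, a large multiple of $\log n$ is enough.

\section{Conclusion}
\label{sec:conclusion}
The random walk embedding matches an oracle at nodes with $1\ll t_i\ll\tb^2$, and its leave-one-out version does so at all nodes with $t_i\gg1$, provided low-degree nodes are not too numerous. We have kept $d$ fixed and $\lambda_*$ bounded below, whereas \citep{ke,fan} allow the dimension to grow and the signal to weaken. Our results do not cover those regimes. The threshold of Corollary~\ref{cor:threshold} is left open at the values $\lambda_\infty=\cos(\pi/2k)$, and Theorems~\ref{thm:uniform} and~\ref{thm:fail} need not meet for degree sequences whose sums $N_m$ have different orders.

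\appendix
\section{Proofs of Theorems~\ref{thm:uniform}, \ref{thm:clt} and \ref{thm:hubs}}
Fix $\alpha>0$, take $n$ large, and call an event \emph{likely} if it has probability at least $1-n^{-\alpha-1}$. The constants $c,C>0$ may depend on $d,k,\eps,\alpha$ and on any fixed integer in use. Terms $O(\cdot)$ and $o(\cdot)$ are uniform over nodes. Note that $n\leq V\leq n^2$, and put
\[
\ell=\log n,\quad\tau_j=\max(t_j,\ell),\quad\nu_j=t_j/V,\quad\omega=1/\tb+\sqrt{\ell/V},\quad\phi_j=|\La|^{-1/2}Y_j .
\]
For a set $U$, write $\nu(U)$ and $\tau(U)$ for the sums over $U$. By construction,
\begin{equation}
\label{eq:basic}
\sum_j\nu_j\phi_j\phi_j^\top=\mb I,\qquad p_{ij}=t_i\nu_j\,\phi_j^\top\La\phi_i\leq Ct_i\nu_j\leq\frac{Ct_j}{\sqrt V},\qquad\sum_jp_{ij}\phi_j=t_i\La\phi_i .
\end{equation}
Also $\norm{\La\phi_i}^2=\sum_j\nu_j\kappa_{ij}^2$, so $\norm{\phi_i}\leq C$. The first coordinate of $\phi_j$ is the constant $\pm1$.

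Besides the inequalities of Bernstein, Chernoff and Hoeffding, we use two published results.
\begin{itemize}
\item \citep[Corollary~3.12 and Remark~3.13]{bvh} Let a symmetric $n\times n$ matrix have independent centred entries on and above the diagonal, bounded by $\sigma_*$, with variances summing to at most $\sigma^2$ in each row. Its norm exceeds $C\sigma+x$ with probability at most $n\exp\{-x^2/(C\sigma_*^2)\}$, for a universal $C$.
\item \citep{finner} If $h_1,\ldots,h_n\geq0$ are functions of independent variables, each variable entering at most two of them, then $\E\prod_jh_j\leq\prod_j(\E h_j^2)^{1/2}$.
\end{itemize}

\subsection{Concentration}
Define
\[
Z_j=\sum_la_{jl}(\phi_l-\La\phi_j),\qquad\chi_j=\frac{(d_j-t_j)^2+\norm{Z_j}^2}{d_j+t_j}.
\]

\begin{lemma}
\label{lem:conc}
Under Assumption~\ref{as:model}, it is likely that
\begin{enumerate}
\item[(a)] $\max_j\chi_j\leq C\ell$ and $\sum_j\chi_j\leq Cn$;
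\item[(b)] $V^{-1}\sum_jd_j\phi_j\phi_j^\top=\mb I+O(\omega)$ and $V^{-1}\sum_{j,l}a_{jl}\phi_j\phi_l^\top=\La+O(\omega)$;
\item[(c)] $\norm{\diag(\tau)^{-1/2}(\mb A-\mb P)\diag(\tau)^{-1/2}}\leq C\ell^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:basic}, the vector $\xi_j=(d_j-t_j,Z_j)$ has mean $O(p_{jj})$, and $\norm{\xi_j}\leq C(d_j+t_j)$. So $\chi_j>x$ implies $\norm{\xi_j}>\max(\sqrt{xt_j},x/C)$, which has probability at most $Ce^{-cx}$ by Bernstein's inequality. This gives the first part of (a). It also gives $\E e^{2c\chi_j}\leq C$ for a smaller $c$, whence $\E\exp(c\sum_j\chi_j)\leq C^n$ by Finner's inequality, and the second part follows. Part (b) is Bernstein's inequality, the absent loops contributing $O(n/V)$. For (c), apply \citep{bvh} with $\sigma^2=\sigma_*=1/\ell$. The diagonal has norm at most $1/\ell$.
\end{proof}

If one of $d_j,t_j$ is less than half the other, then $\chi_j$ is at least a sixth of the larger. Together with $\norm{Z_j}\leq Cd_j$, this gives the deterministic bounds
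\begin{equation}
\label{eq:chi}
t_j\leq2d_j+6\chi_j,\quad d_j\leq2t_j+6\chi_j,\quad\norm{Z_j}^2\leq Cd_j\chi_j,\quad|d_j-t_j|\leq C(\sqrt{d_j\chi_j}+\chi_j).
\end{equation}
Call $j$ \emph{light} if $d_j\leq\delta\ell$, where $\delta>0$ is chosen below, and \emph{heavy} otherwise. Let $S$ and $H$ be the sets of light and heavy nodes. On the event of Lemma~\ref{lem:conc}, we have $\sum_jd_j=(1+o(1))V$ and
\begin{equation}
\label{eq:deg}
d_j\leq C\tau_j\leq C\sqrt V,\quad \norm{\xi_j}\leq C\sqrt{\tau_j\ell},\quad \tau_j\leq Cd_j\text{ on }H,\quad\tau_j\leq C\ell\text{ on }S .
\end{equation}

\subsection{Light nodes}
From here to the end of this appendix section, both assumptions are in force. Let $m_0=\lceil16k/\eps^2\rceil$.

\begin{lemma}
\label{lem:light}
If $\delta$ is a small enough constant, then
\begin{enumerate}
\item[(a)] it is likely that $\nu(S)\leq n^{-c}$ and that each node $j$ has at most $C+t_jn^{-c}$ light neighbours;
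\item[(b)] with probability tending to one, each component of the subgraph induced on $S$ is a tree on at most $k$ nodes, and each one with exactly $k$ nodes contains a node with $d_j>m_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a set of bounded size, and for $j\in U$ let $d_j^U$ count the neighbours of $j$ outside $U$. These counts are independent of each other and of the edges within $U$, and have means at least $t_j(1-C/\sqrt V)$. For $0<\theta<1$,
\begin{equation}
\label{eq:lower}
\P(d_j^U\leq x)\leq\theta^{-x}\exp\{-(1-\theta)t_j(1-C/\sqrt V)\}.
\end{equation}
For fixed $\theta$ and $x=\delta\ell$, this is at most $\mu_j:=n^{\delta\log(1/\theta)}e^{-(1-2\theta)t_j}$. Fix $\gamma\in(1/(k+1),1/k)$. Since $N_1/V\leq V^{-1/k}$, Jensen's inequality shows that we can choose $\theta$, and then $\delta$, so that for every fixed $m$ and large $n$,
\begin{equation}
\label{eq:mu}
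\sum_j\nu_j(1+t_j)^m\mu_j\leq CV^{\delta\log(1/\theta)}(N_1/V)^{1-3\theta}\leq V^{-\gamma}.
\end{equation}

The $m$th factorial moment of the number of light neighbours of $j$ is at most $(\sum_lp_{jl}\mu_l)^m\leq(Ct_jV^{-\gamma})^m$. That number therefore exceeds $m+t_jV^{-\gamma/2}$ with probability at most $CV^{-\gamma m/2}$. Next, expand $\nu(S)^m$ and group equal indices. A group of size $s$ contributes a factor $\sum_j\nu_j^s\mu_j\leq CV^{-\gamma s}$, because $\nu_j\leq CV^{-1/2}$ and $\gamma<1/2$. Hence $\E\nu(S)^m\leq CV^{-\gamma m}$. Taking $m$ large proves (a).

By Eqs.~\ref{eq:basic} and~\ref{eq:mu}, a fixed connected graph with $v\geq2$ nodes and $e$ edges has on average at most $CV^{-e}V^{(1-\gamma)v}$ copies within $S$. This tends to zero for trees on $k+1$ nodes and for cycles of length at most $k$. Finally, take $x=m_0$ and $\theta=1/(2+t_j)$ in Eq.~\ref{eq:lower}. As $t_j\leq C\sqrt V$, the bound is at most $C(1+t_j)^{m_0}e^{-t_j}$. The expected number of trees on $k$ nodes, all with $d_j\leq m_0$, is thus at most $CV^{1-k}(N_1+\cdots+N_{m_0+k})^k=o(1)$.
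\end{proof}

We now work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:light}, and on the finitely many likely events introduced later. If $\min_jt_j/\ell\to\infty$, Eq.~\ref{eq:deg} forces $S=\emptyset$, so their intersection has probability at least $1-n^{-\alpha}$. We never condition on these events. Inequalities applied conditionally on $G-i$ give bounds in terms of functions of $G-i$, which are then estimated on the events.

The next lemma is a discrete Faber--Krahn inequality, in the spirit of \citep{katsuda}.

\begin{lemma}
\label{lem:tree}
In any graph, let $U$ induce a tree on $m$ nodes and have an edge leaving it. The principal submatrix of $\mb L_{\rm sym}$ on $U$ has norm at most $\cos(\pi/2m)$.
\end{lemma}

\begin{proof}
The norm is the maximum over $h\geq0$ of $\sum_{j,l\in U}a_{jl}h_jh_l/\sum_{j\in U}d_jh_j^2$, and does not decrease if we remove all but one leaving edge. Root the resulting tree at the outer end of that edge, and set $h=0$ there. With sums over its $m$ edges, the ratio is $1-\sum(h_j-h_l)^2/\sum(h_j^2+h_l^2)$. Let $\tilde h_r$ be the sum of the $r$ largest increments $|h_j-h_l|$. The $r$th edge in breadth-first order has ends at depths at most $r-1$ and $r$, where $h$ is at most $\tilde h_{r-1}$ and $\tilde h_r$. So the ratio is no larger than that of $\tilde h$ on the path $0,1,\ldots,m$. On the path, $\sin(r\pi/2m)$ is a positive eigenfunction, with eigenvalue $\cos(\pi/2m)$, and is therefore the maximiser.
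\end{proof}

\subsection{The leading eigenspace}
For scalar- or vector-valued functions on $\cC$, let
\[
\ip{g,h}_G=V^{-1}\sum_{j\in\cC}d_jg_jh_j^\top,\qquad\norm g_G^2=\operatorname{tr}\ip{g,g}_G .
\]
The operator $\mb L$ acts on each coordinate and is a self-adjoint contraction. Matrices of size $d\times d$ act pointwise, and commute with it. Put $\hat\phi_j=\sqrt V(\hat u_r(j))_{r\leq d}$, let $\Pi$ be the orthogonal projection onto the span of the $\hat u_r$, and define
\[
f=\Pi\phi=\mb O\hat\phi,\qquad\mb O=\ip{\phi,\hat\phi}_G .
\]
We extend $f$ by zero outside $\cC$. Primes denote the same objects for a graph $G'$, with $V$, $\phi$, $S$ and $H$ unchanged. In particular $f'$ is a function of $G'$ alone (set it to zero if $|\cC'|<d$).

\begin{lemma}
\label{lem:spec}
Let $G'$ be $G$, or $G-i$ for any $i$.
\begin{enumerate}
\item[(a)] All heavy nodes of $G'$ lie in $\cC'$, and its other components are trees on at most $k$ nodes.
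\item[(b)] The block of $\mb L'_{\rm sym}$ on $S\cap\cC'$ has norm at most $\lambda_*-3\eps/4$, and the eigenvalues of $\mb L'$ not retained in the embedding have modulus at most $\lambda_*-\eps/2$.
\item[(c)] $\norm{f'-\phi}_{G'}^2\leq C/\tb$, $\mb O'\mb O'^\top=\mb I+O(\omega)$, $\mb O'\hat\La'\mb O'^\top=\La+O(\omega)$ and $\hat\La'=\La+O(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H'$ be the set of heavy nodes in $G'$. By Lemma~\ref{lem:light}(a) and Eq.~\ref{eq:deg}, $\nu(H')=1-o(1)$, and all but a fraction $o(1)$ of the neighbours of a heavy node lie in $H'$. Note also that $d'_j\geq d_j/2$ on $\cC'$.

(a) Let $U$ be a component of the subgraph induced on $H'$. By Lemma~\ref{lem:conc}(c),
\[
c\,\tau(U)\leq\mb 1_U^\top\mb A\mb 1_U\leq\{C\nu(U)+o(1)\}\tau(U),
\]
so $\nu(U)\geq c$. If $U_1=H'\setminus U$ were non-empty, it too would have $\nu(U_1)\geq c$. Since $\lambda_2\leq1-\eps$, we have $\mb 1_U^\top\mb P\mb 1_{U^c}\geq\eps V\nu(U)\nu(U^c)$, and so $\mb 1_U^\top\mb P\mb 1_{U_1}\geq cV$. But $\mb 1_U^\top\mb A\mb 1_{U_1}=0$ and $\tau(H)\leq CV$, contradicting Lemma~\ref{lem:conc}(c). Thus $H'$ is connected. Every other component is contained in $S$, and Lemma~\ref{lem:light}(b) applies.

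(b) Each component induced on $S\cap\cC'$ is a tree with a leaving edge. If it has fewer than $k$ nodes, its block has norm at most $\cos\{\pi/(2k-2)\}\leq\lambda_*-\eps$, by Lemma~\ref{lem:tree}. If it has $k$ nodes, one of them has $d'_j\geq m_0$. Removing that row and column changes the norm by at most $\sqrt{k/m_0}\leq\eps/4$, and leaves smaller trees with leaving edges. This proves the first claim.

By the Cauchy--Schwarz inequality, the squared norm of the block between heavy and light nodes is at most $\max_{j\in H'}\sum_{l\in S}a_{jl}/d'_j=o(1)$. By Lemma~\ref{lem:conc}(c) and Eq.~\ref{eq:deg}, the block on $H'$ is within $o(1)$ of a matrix of rank at most $d$. So $\mb L'_{\rm sym}$ is within $\lambda_*-\eps/2$ of a matrix of rank at most $d$, which proves the second claim.

(c) By Eq.~\ref{eq:chi},
\begin{equation}
\label{eq:resid}
\norm{\mb L'\phi-\La\phi}_{G'}^2\leq\frac CV\sum_{j\in\cC'}\frac{\norm{Z_j}^2+1}{d_j}\leq\frac CV\sum_j(\chi_j+1)\leq\frac C{\tb}.
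\end{equation}
With (b), applied to each coordinate, this gives $\norm{(\mb I-\Pi')\phi}_{G'}^2\leq C/\tb$. At most $2n$ edges of $G$ lie outside $\cC'$, so Lemma~\ref{lem:conc}(b) gives $\ip{\phi,\phi}_{G'}=\mb I+O(\omega)$ and $\ip{\mb L'\phi,\phi}_{G'}=\La+O(\omega)$. By orthogonality, replacing $\phi$ by $f'$ changes both by $O(1/\tb)$, and turns them into $\mb O'\mb O'^\top$ and $\mb O'\hat\La'\mb O'^\top$. In particular $\mb O'$ is within $O(\omega)$ of an orthogonal matrix, and Weyl's inequality gives the last claim.
\end{proof}

It follows that
\begin{equation}
\label{eq:theta}
\mb Lf=\Th f,\qquad\Th:=\mb O\hat\La\mb O^{-1}=\La+O(\omega).
\end{equation}
To construct $\mb Q$, let $\mb Q_0=|\La|^{1/2}\mb O|\hat\La|^{-1/2}$, so that $\mb Q_0\hat Y_j=|\La|^{1/2}f_j$. Then
\[
\mb Q_0\Ipq\mb Q_0^\top=|\La|^{1/2}\Th^{-1}\mb O\mb O^\top|\La|^{1/2}=\Ipq+O(\omega).
\]
Write this symmetric matrix as $\mb E\Ipq$, and define $\mb Q=\mb E^{-1/2}\mb Q_0$ by the binomial series. From $\mb E\Ipq=\Ipq\mb E^\top$ we get $\mb Q\Ipq\mb Q^\top=\Ipq$. Hence $\mb Q\in\Opq$ and $\mb Q=\mb Q_0+O(\omega)$. Off our events, we set $\mb Q$, and later $\mb M$, equal to $\mb I$.

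\subsection{Deleting a node}
From now on $G'=G-i$. Define
\[
s_i=\sum_{j\neq i}\frac{a_{ij}}{1+d'_j},\qquad\sigma_i=s_i+d_i/\tb,\qquad F=1+\max_j\norm{f_j}.
\]
A neighbour of $i$ has $1+d'_j=d_j$, so $s_i/d_i$ is the probability that the walk returns to $i$ in two steps. Clearly $\sigma_i\leq2d_i$. For heavy $i$, splitting the neighbours into heavy and light gives $\sigma_i=o(d_i)$. By Eq.~\ref{eq:chi}, the conditional mean of $s_i$ given $G'$ is at most $C(t_i/V)\sum_j(2+6\chi_j)\leq Ct_i/\tb$. The inequalities of Bernstein and Markov therefore give
\begin{equation}
\label{eq:sigma}
\sigma_i\leq C(\tau_i/\tb+\ell)\text{ for all $i$, on a likely event};\qquad\sigma_i=O_p(t_i/\tb)\text{ for a given }i .
\end{equation}
Treating heavy and light nodes separately also gives
\begin{equation}
\label{eq:t2}
\sum_{j\in\cC'}p_{ij}^2/d'_j\leq CV^{-1}\sum_{j\in\cC'}t_j^2/d'_j\leq C+C\ell\,\nu(S)\leq C .
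\end{equation}

Let $i\in\cC$, so that $\cC'\subset\cC$. On $\cC'$, write $f-f'=g^{(1)}+g^{(2)}$, with $g^{(1)}=(\mb I-\Pi')f$ and $g^{(2)}=\Pi'(f-\phi)$. Eq.~\ref{eq:theta} reads $d_j\Th f_j=d'_j(\mb L'f)_j+a_{ij}f_i$, so
\begin{equation}
\label{eq:h}
\mb L'g^{(1)}-\Th g^{(1)}=(\mb I-\Pi')h,\qquad h_j=a_{ij}(\Th f_j-f_i)/d'_j .
\end{equation}

\begin{lemma}
\label{lem:cavity}
For $i\in\cC$, each of $\norm h_{G'}$, $\norm{g^{(1)}}_{G'}$ and $\norm{g^{(2)}}_{G'}$ is at most $CF\sqrt{\sigma_i/V}$. Moreover, with sums over $j\neq i$,
\[
\sum a_{ij}\norm{f_j-f'_j}\leq CF\sigma_i,\quad\sum p_{ij}\norm{f_j-f'_j}\leq CF\sqrt{\sigma_i},\quad\sum\norm{f_j-f'_j}^2\leq CF^2\sigma_i .
\]
\end{lemma}

\begin{proof}
Let $U_i=\cC\setminus(\cC'\cup\{i\})$ be the set cut off by the deletion. It consists of trees on at most $k$ nodes, each containing a neighbour of $i$, and $d_j\leq k$ on $U_i$. Hence $|U_i|\leq k^2s_i$.

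The bound on $h$ is immediate. Multiply Eq.~\ref{eq:h} by $\mb O^{-1}$. Its $r$th coordinate then involves $\mb L'-\hat\lambda_r$, which has a bounded inverse on the range of $\mb I-\Pi'$, by Lemma~\ref{lem:spec}. This bounds $g^{(1)}$.

Since $\norm{g^{(2)}}_{G'}\leq\norm{f-\phi}_{G'}\leq\norm{f-\phi}_G=o(1)$, the coordinates of $\Pi'f=f'+g^{(2)}$ form a basis of the range of $\Pi'$ with Gram matrix $\mb I+o(1)$. Therefore
\[
\norm{g^{(2)}}_{G'}\leq C\norm{\ip{f-\phi,\Pi'f}_{G'}}\leq C\norm{\ip{f-\phi,f}_{G'}}+C\norm{g^{(1)}}_{G'} .
\]
Now $\ip{f-\phi,f}_G=0$. The weights of the two inner products differ by at most $d_j/V$ at node $j$, and by at most $(2d_i+k|U_i|)/V\leq Cd_i/V$ in total. By Cauchy--Schwarz,
\[
\norm{\ip{f-\phi,f}_{G'}}\leq CF\sqrt{d_i/V}\,\norm{f-\phi}_G\leq CF\sqrt{d_i/(\tb V)},
\]
which bounds $g^{(2)}$.

We have shown that $\sum_{j\in\cC'}d'_j\norm{f_j-f'_j}^2\leq CF^2\sigma_i$. The three sums, restricted to $\cC'$, are then bounded by Cauchy--Schwarz, using $\sum_{j\in\cC'}a_{ij}/d'_j\leq2s_i$ and Eq.~\ref{eq:t2}. Outside $\cC$ their terms vanish. On $U_i$ we use $\norm{f_j-f'_j}\leq F$, $p_{ij}\leq C\ell/\sqrt V$ and $|U_i|\leq k^2s_i\leq C\sqrt{\sigma_i}\,V^{1/4}$.
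\end{proof}

\begin{lemma}
\label{lem:bounded}
On a further likely event, $F\leq C$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:deg} and Lemma~\ref{lem:spec},
\begin{equation}
\label{eq:beta}
\sum_{j\neq i}\nu_j\min(1,\norm{f'_j-\phi_j}^2)\leq\nu(S)+C\norm{f'-\phi}_{G'}^2\leq\beta:=n^{-c}+C/\tb .
\end{equation}
So the set $J=\{j\neq i:\norm{f'_j-\phi_j}>1\}$, which depends only on $G'$, has $\nu(J)\leq\beta$. Put $\eta=\{\log(1/\beta)\}^{-1/2}=o(1)$. Given any $G'$ with $\nu(J)\leq\beta$, Chernoff's inequality bounds the probability that $i$ has more than $\eta\tau_i$ neighbours in $J$ by $(C\beta/\eta)^{\eta\tau_i}\leq n^{-\alpha-2}$. It is thus likely that this happens for no $i$. For heavy $i$, Eq.~\ref{eq:theta} and Lemma~\ref{lem:cavity} then give
\[
d_i\norm{\Th f_i}\leq\sum_{j\notin J}a_{ij}(\norm{\phi_j}+1+\norm{f_j-f'_j})+F\eta\tau_i\leq Cd_i+CF\sigma_i+F\eta\tau_i .
\]
Hence $\max_{i\in H}\norm{f_i}\leq C+o(1)F$.

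If $U$ is a component induced on $S\cap\cC$, the $r$th coordinate $\psi$ of $\hat\phi=\mb O^{-1}f$ satisfies $(\hat\lambda_r\mb I-\mb L_{UU})\psi_U=\mb L_{UH}\psi_H$. The matrix on the left has size at most $k$ and bounded entries, and its eigenvalues have modulus at least $\eps/2$, by Lemma~\ref{lem:spec}. Its inverse is therefore bounded, by Cramer's rule. The rows of $\mb L_{UH}$ sum to at most one, so $\max_U\norm{f_j}\leq C\max_H\norm{f_j}$. Altogether $F\leq C+o(1)F$.
\end{proof}

\subsection{The expansion}
Let $\Up=\sum_j\nu_jf_j\phi_j^\top\La$, so that $\sum_jp_{ij}f_j=t_i\Up\phi_i$ for every $i$. We claim that
\begin{equation}
\label{eq:ups}
\Up=\La+O(1/\tb).
\end{equation}
Indeed, $\Up\La^{-1}-\mb I=V^{-1}\sum_jt_j(f_j-\phi_j)\phi_j^\top$. Nodes outside $\cC$ have $t_j\leq2k+6\chi_j$ and contribute $O(1/\tb)$. On $\cC$, replacing $t_j$ by $d_j$ costs at most $CV^{-1}\sum_{j\in\cC}(\sqrt{d_j\chi_j}+\chi_j)\norm{f_j-\phi_j}\leq C/\tb$, by Eq.~\ref{eq:chi}, Cauchy--Schwarz and Lemma~\ref{lem:bounded}. What remains is $\ip{f-\phi,\phi}_G=-\ip{f-\phi,f-\phi}_G=O(1/\tb)$.

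Define $\mb M=|\La|^{1/2}\Up^{-1}\Th\mb O|\hat\La|^{-1/2}=\mb Q+O(\omega)$, and
\[
R_i=\sum_ja_{ij}f'_j-d_i\Up\phi_i-Z_i,\qquad\Xi_i=\sum_ja_{ij}(f_j-f'_j),\qquad\check\Xi_i=\sum_{j\in\cC'}a_{ij}g^{(2)}_j .
\]
The fitted values in the definition of $\check X_i$ are $\Pi'\hat X$, and $\Pi'f=f'+g^{(2)}$. Together with Eq.~\ref{eq:theta}, this gives the exact identities
\begin{equation}
\label{eq:master}
\begin{aligned}
\mb M\hat Y_i-Y_i&=|\La|^{1/2}\Up^{-1}(Z_i+R_i+\Xi_i)/d_i,\\
\mb M\check Y_i-Y_i&=|\La|^{1/2}\Up^{-1}(Z_i+R_i+\check\Xi_i)/d_i .
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:rem}
On a further likely event, all $i\in\cC$ satisfy
\[
\norm{\Xi_i}\leq C\sigma_i,\qquad\norm{\check\Xi_i}\leq C\sqrt{\sigma_i},\qquad\norm{\mb M\check Y_i}\leq C,\qquad\norm{R_i}\leq C\sqrt{\tau_i\ell}.
\]
For a given node with $t_i\to\infty$, $R_i=o_p(\sqrt{t_i})$.
\end{lemma}

\begin{proof}
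The first bound is in Lemma~\ref{lem:cavity}, which also gives $\sum_ja_{ij}\norm{f'_j}\leq Cd_i$. The coordinates of $f'$ are a nearly orthonormal basis of the range of $\Pi'$, so $g^{(2)}=\mb Nf'$ for a matrix with $\norm{\mb N}\leq C\sqrt{\sigma_i/V}$. Hence $\norm{\check\Xi_i}\leq Cd_i\sqrt{\sigma_i/V}\leq C\sqrt{\sigma_i}$. The third bound follows, because $d_i\norm{\mb M\check Y_i}\leq C\norm{\sum_ja_{ij}f'_j+\check\Xi_i}$.

Choose a constant $F_0$ bounding $F$ and all $\norm{\phi_j}$, and let $\bar f_j$ be the point nearest to $f'_j$ in the ball of radius $F_0$. It depends only on $G'$. As $f_j$ lies in the ball, both $\norm{\bar f_j-f_j}$ and $\norm{f'_j-\bar f_j}$ are at most $\norm{f_j-f'_j}$. With sums over $j\neq i$,
\begin{align*}
R_i={}&\sum(a_{ij}-p_{ij})(\bar f_j-\phi_j)+\sum a_{ij}(f'_j-\bar f_j)+\sum p_{ij}(\bar f_j-f_j)\\
&-p_{ii}(f_i-\phi_i)+(t_i-d_i)(\Up-\La)\phi_i .
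\end{align*}
Condition on $G'$. The first sum has independent, centred and bounded terms, and variance at most $C\beta t_i$ by Eq.~\ref{eq:beta}. It is $o_p(\sqrt{t_i})$, and by Bernstein's inequality it is likely to be $O(\sqrt{\tau_i\ell})$ for all $i$.

The second sum has norm at most $\sum a_{ij}x_j$, where $x_j=\norm{f'_j-\bar f_j}$ depends only on $G'$. Lemma~\ref{lem:cavity} gives $\sum p_{ij}x_j\leq C\sqrt{\sigma_i}$ and $\sum x_j^2\leq C\sigma_i$. By Markov's inequality and Eq.~\ref{eq:sigma}, the sum is $O_p(\sqrt{t_i/\tb})$. By Hoeffding's inequality, it is likely that for all $i$ it is at most $\sum p_{ij}x_j+C(\ell\sum x_j^2)^{1/2}\leq C\sqrt{\tau_i\ell}$.

The other three terms total $O(\sqrt{\sigma_i}+1+|d_i-t_i|/\tb)$, by Lemma~\ref{lem:cavity} and Eq.~\ref{eq:ups}, and so satisfy both bounds.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:uniform}, \ref{thm:clt} and \ref{thm:hubs}(b)]
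The statements on components and mean squared error follow from Lemma~\ref{lem:spec}, since $\mb Q\hat Y_j=(\mb I+O(\omega))|\La|^{1/2}f_j$ and $\omega^2\leq C/\tb$.

Note that $\sqrt{\ell/\tau_i}=\min(1,\sqrt{\ell/t_i})$. For light $i$ this is bounded below, and the errors are bounded above by Lemmas~\ref{lem:bounded} and~\ref{lem:rem}. For heavy $i$, Eqs.~\ref{eq:deg}, \ref{eq:sigma} and~\ref{eq:master} with Lemma~\ref{lem:rem} give
\[
\norm{\mb M\hat Y_i-Y_i}\leq C(\sqrt{\ell/\tau_i}+1/\tb),\qquad\norm{\mb M\check Y_i-Y_i}\leq C\sqrt{\ell/\tau_i}.
\]
Replacing $\mb M$ by $\mb Q$ in the first costs $O(\omega)$, and $\omega=1/\tb+o(\tau_i^{-1/2})$. This proves the uniform bounds.

If $t_i\to\infty$, then $d_i/t_i\to1$ in probability, so $i\in\cC$ with probability tending to one. By Eq.~\ref{eq:basic}, $|\La|^{1/2}\La^{-1}Z_i=\sqrt{t_i}\,\zeta_i+O(1)$. Also $R_i=o_p(\sqrt{t_i})$, $\Xi_i=O_p(t_i/\tb)$ and $\check\Xi_i=o_p(\sqrt{t_i})$. Both expansions now follow from Eq.~\ref{eq:master}. For a fixed number of nodes, discarding the edges among them changes each $\zeta_i$ by $o(1)$ and makes them independent. The summands of $\zeta_i$ are $O(t_i^{-1/2})$, so the Lindeberg--Feller theorem applies.
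\end{proof}

\subsection{The bias}
\begin{proof}[Proof of Theorem~\ref{thm:hubs}(a)]
Put $x=t_i/\tb$, and call a term negligible if it is $o_p(\sqrt{t_i}+x)$. By Eq.~\ref{eq:master}, it suffices to show that, up to a negligible term,
\begin{equation}
\label{eq:goal}
\Xi_i=\frac xn\sum_j\kappa_{ij}(\La^{-1}\phi_i-\phi_j).
\end{equation}
Chernoff's inequality gives $\E(1+d'_j)^{-r}\leq C(1+t_j)^{-r}$ for $r=1,2,3$, and the same holds if one more potential neighbour of $j$ is omitted. The hypothesis implies $\sum_j(1+t_j)^{-1/2}=o(n)$. Taking expectations,
\begin{equation}
\label{eq:small}
\sum_{j\neq i}\frac{a_{ij}}{(1+d'_j)^2}=o_p(x),\qquad\sum_{j\neq i}\frac{t_j^2}{(1+d'_j)^3}=o_p(n),\qquad\sum_{j\neq i}\Big|\frac{t_j}{1+d'_j}-1\Big|=o_p(n),
\end{equation}
the last by Cauchy--Schwarz and $\E(t_j-1-d'_j)^2\leq C(1+t_j)$. By the first, $i$ has $o_p(x)$ neighbours in $U_i$. Up to a negligible term, therefore, $\Xi_i=V\ip{g^{(1)}+g^{(2)},u}_{G'}$, where $u_j=a_{ij}/d'_j$.

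We next show that $\mb L'u$ is small. Split $u$ into its conditional mean and independent centred coordinates. As $\mb L'$ is a contraction,
\[
\E\big(V\norm{\mb L'u}_{G'}^2\mid G'\big)\leq\sum_{j\in\cC'}\frac{p_{ij}^2}{d'_j}+\sum_{j,l\in\cC'}\frac{p_{ij}a_{jl}}{(d'_j)^2d'_l}.
\]
The first sum is bounded by Eq.~\ref{eq:t2}. Given $a_{jl}=1$, the degrees $d'_j$ and $d'_l$ are independent, so the second has mean at most $C\sum_{j,l}p_{ij}p_{jl}/(t_j^2t_l)\leq Cx/\tb$. Thus $V\norm{\mb L'u}_{G'}^2=O_p(1+x/\tb)$. The same holds for $\Pi'u$, because the retained eigenvalues are bounded away from zero.

Now $\ip{g^{(2)},u}_{G'}=\ip{g^{(2)},\Pi'u}_{G'}$, and Eq.~\ref{eq:h} gives
\[
\Th\ip{g^{(1)},u}_{G'}=-\ip{h,u}_{G'}+\ip{h,\Pi'u}_{G'}+\ip{g^{(1)},\mb L'u}_{G'} .
\]
By Lemma~\ref{lem:cavity}, $V$ times any of the terms containing $\Pi'u$ or $\mb L'u$ is $O_p(\sqrt x+x/\sqrt{\tb})$, which is negligible. We are left with
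\[
-V\Th^{-1}\ip{h,u}_{G'}=\sum_{j\in\cC'}\frac{a_{ij}}{d'_j}(\Th^{-1}f_i-f_j).
\]

By Eq.~\ref{eq:small}, we may replace $d'_j$ here by $1+d'_j$. We may replace $\Th^{-1}f_i$ by $\La^{-1}\phi_i$, by Theorem~\ref{thm:clt} and $s_i=O_p(x)$. Replacing $f_j$ by $f'_j$ costs $o_p(x)$, by Cauchy--Schwarz, the last bound of Lemma~\ref{lem:cavity} and Eq.~\ref{eq:small}. The cost of then replacing $f'_j$ by $\phi_j$ has conditional mean at most
\[
\frac{Cx}n\sum_{j\in\cC'}\frac{t_j\norm{f'_j-\phi_j}}{1+d'_j}\leq\frac{Cx}n\big(V\norm{f'-\phi}_{G'}^2\big)^{1/2}\Big(\sum_{j\neq i}\frac{t_j^2}{(1+d'_j)^3}\Big)^{1/2}=o_p(x).
\]
Restoring the neighbours in $U_i$, we arrive at $\sum_{j\neq i}a_{ij}(\La^{-1}\phi_i-\phi_j)/(1+d'_j)$. Given $G'$, this has variance $O_p(x)$ and mean
\[
\frac xn\sum_{j\neq i}\kappa_{ij}(\La^{-1}\phi_i-\phi_j)\frac{t_j}{1+d'_j}.
\]
The last part of Eq.~\ref{eq:small} now yields Eq.~\ref{eq:goal}.
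\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}
We first find a pendant path, and then show that it forces a direction of the signal out of the embedding.

Consider tuples $v=(v_0,\ldots,v_k)$ of distinct nodes with $t_{v_r}\leq3\ell$ for $r\geq1$. Let $E_v$ be the event that $v_0v_1\cdots v_k$ is a path and that no other edge meets $v_1,\ldots,v_k$. All edge probabilities involved are $O(\ell/\sqrt V)$, so, uniformly in $v$,
\[
\P(E_v)=(1+o(1))P_v,\qquad P_v=\prod_{r=1}^kp_{v_{r-1}v_r}e^{-t_{v_r}}.
\]
The sums $N_1,N_2$ diverge and have bounded terms, and nodes with $t_j>3\ell$ contribute $o(1)$ to them. Also $\max_jt_j=o(V)$. As $\kappa_{ij}\geq\eps$, it follows that
\[
W:=\sum_vP_v\geq cV^{1-k}N_2^{k-1}N_1\geq c .
\]

Let $\eta=\tb^{-1/4}$. Let $E_v^*$ be the event that, in $G-\{v_1,\ldots,v_k\}$, the node $v_0$ has degree at least $\sqrt{\tb}$ and lies in a component of $\nu$-mass at least $1-2\eta$. It is independent of $E_v$. The probability that this graph splits into two sets of mass at least $\eta$ with no edge between them is at most $2^n\exp(-\eps\eta^2V)=o(1)$. Otherwise it has a component of the required mass. Nodes with $t_j\leq2\sqrt{\tb}$ have total mass $o(1)$, and each other node has the required degree with probability $1-o(1)$. For fixed $v_1,\ldots,v_k$, the weight $P_v$ is proportional to $\nu_{v_0}$ up to constant factors. The number $N$ of tuples for which $E_v\cap E_v^*$ occurs therefore has $\E N=(1+o(1))W$.

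For a counted tuple, $\{v_1,\ldots,v_k\}$ is a component of the subgraph induced on nodes of degree at most two. Two distinct counted tuples $v,v'$ can thus share only the node $v_0=v'_0$, and for such pairs $\P(E_v\cap E_{v'})=(1+o(1))P_vP_{v'}$. Hence $\E N^2\leq(1+o(1))(W+W^2)$, and
\[
\P(N>0)\geq(1-o(1))\,W/(1+W).
\]
This is bounded below, and tends to one under the last hypothesis of the theorem.

Suppose that a tuple $v$ is counted and that the event of Lemma~\ref{lem:conc} holds. By Cauchy--Schwarz, $\sum_j|d_j-t_j|\leq C\sqrt{nV}=o(V)$. The component of $v_0$ thus has all but $o(V)$ of the edges, and is $\cC$. Lemma~\ref{lem:conc}(b) and the calculation in Eq.~\ref{eq:resid} give
\[
\ip{\phi,\phi}_G=\mb I+o(1),\qquad\norm{\mb L\phi-\La\phi}_G=o(1).
\]
Let $\psi$ be proportional to $\sin(r\pi/2k)$ at $v_r$ and zero elsewhere, with $\norm\psi_G=1$. Then $\mb L\psi=\cos(\pi/2k)\psi$ except at $v_0$, so
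\[
\norm{\mb L\psi-\cos(\pi/2k)\psi}_G\leq Cd_{v_0}^{-1/2}=o(1),\qquad\ip{\phi,\psi}_G=O(V^{-1/2}).
\]

We claim that $\mb O=\ip{\phi,\hat\phi}_G$ has a singular value $o(1)$. If every retained eigenvalue has modulus at least $\lambda_*+\eps/2$, a coordinate of $\phi$ with $|\lambda_r|=\lambda_*$ has projection $o(1)$ under $\Pi$, so the $r$th row of $\mb O$ is $o(1)$. Otherwise, every discarded eigenvalue has modulus at most $\lambda_*+\eps/2\leq\cos(\pi/2k)-\eps/2$. Then $\norm{\psi-y^\top\hat\phi}_G=o(1)$ for a unit vector $y$, and $\mb Oy=\ip{\phi,\psi}_G+o(1)=o(1)$. In either case $x^\top\mb O=o(1)$ for some unit vector $x$.

Put $\hat\kappa_{ij}=\hat Y_i^\top\Ipq\hat Y_j$ and $m_i=d_i/V$. Summing over $i,j\in\cC$,
\begin{equation}
\label{eq:test}
\sum m_im_j(x^\top\phi_i)(\kappa_{ij}-\hat\kappa_{ij})\phi_j^\top=x^\top\La+o(1),
\end{equation}
which has norm at least $\eps/2$, while $\sum m_im_j(\kappa_{ij}-\hat\kappa_{ij})^2\leq C$. Suppose that some $\mb Q\in\Opq$ has $\norm{\mb Q\hat Y_i-Y_i}<c_0$ outside a set of $m$-mass less than $c_0\leq1$. Applying $\mb Q$ leaves $\hat\kappa$ unchanged, so $|\kappa_{ij}-\hat\kappa_{ij}|\leq Cc_0$ outside a set of pairs of mass at most $3c_0$. By Cauchy--Schwarz, the left-hand side of Eq.~\ref{eq:test} has norm at most $C\sqrt{c_0}$. This is a contradiction when $c_0$ is a small enough constant. \qed

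\end{document}
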